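# Fixed Points and Set-Valued Vector Quasiequilibria with Nonacyclic Values

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence theorems of Sach and Tuan for set-valued vector quasiequilibrium problems rest on the Eilenberg–Montgomery theorem, which requires acyclic values. We prove a fixed-point theorem for a class of nonacyclic values. Let $p$ be an odd prime, and call a nonempty compact set $p$-free if its reduced mod $p$ cohomology is free over the algebra generated by the first Steenrod power. A compact upper semicontinuous self-map of a nonempty convex subset of a locally convex Hausdorff space has a fixed point whenever its values are $p$-free and have dimension at most $(p-1)(p^2-p+1)$. For instance, each value may be contractible or homotopy equivalent to $\mathbb{HP}^3$, which is acyclic over no field. A version for products of maps yields two existence theorems for quasiequilibria. Every nonfree finite-dimensional module, suitably shifted in degree, gives a counterexample, and the dimension bound cannot be omitted.

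**Keywords** Vector quasiequilibrium problems · Fixed points · Nonacyclic values · Steenrod operations

## 1 Introduction

Let $E$ and $K$ be convex subsets of locally convex spaces, let $Y$ be a topological vector space, and let $\alpha$ be a relation on $2^Y$. Given maps $A:E\times K\to2^K$, $B:E\times K\to2^E$ and $F,C:E\times K\times K\to2^Y$, Sach and Tuan (Ref. [1]) posed the following problem.

Problem $(\mathrm P_\alpha)$: Find $z_0\in E$ and $x_0\in K$ with $z_0\in B(z_0,x_0)$, $x_0\in A(z_0,x_0)$ and
$$\alpha(F(z_0,x_0,\eta),C(z_0,x_0,\eta)),\qquad\forall\eta\in A(z_0,x_0).$$

Both main theorems of Ref. [1] require $B$ to have acyclic values, and the first requires the same of an auxiliary solution map. This assumption comes from the theorem of Eilenberg and Montgomery (Ref. [2]), in the form given in Ref. [3]. Acyclicity over a field has been the standard topological substitute for convexity in equilibrium theory, from Debreu's theorem (Ref. [4]) to recent work (Ref. [5]).

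The fixed-point theorems for nonacyclic values that are known to us impose extra conditions on the map. In Refs. [6, 7], nonacyclic values may occur only over a set of small dimension. Refs. [8–10] strengthen upper semicontinuity to continuity or to continuity in Borsuk's metric. The admissible maps of Ref. [11] have selections that are composites of acyclic maps, and its spheric maps satisfy conditions on the regions enclosed by their values.

This leaves a basic question. If only upper semicontinuity and the topological types of the individual values are prescribed, must those types be acyclic to guarantee a fixed point? We show that the answer is no. The simplest case of our result reads as follows.

*An upper semicontinuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point if each value is compact and is either contractible or homotopy equivalent to the quaternionic projective space $\mathbb{HP}^3$.*

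The usual proof is unavailable, because the projection from the graph of such a map can annihilate the fundamental class over every field (Remark 5.1). We replace the Vietoris–Begle theorem by a weaker vanishing statement for a finite chain of cohomology theories.

The main result is Theorem 3.1. It treats products of maps with $p$-free values, under a bound on the ranges of degrees occupied by their cohomology. Section 4 applies it to Problem $(\mathrm P_\alpha)$ and to games. Section 5 shows that, within this bound, freeness is exactly the right condition on the cohomology module, considered up to a shift of degrees. It also shows that some bound is needed. We do not determine the best one.

## 2 Preliminaries

All locally convex spaces and compact spaces are Hausdorff. We write usc for upper semicontinuous. A set-valued map is *compact* if its image lies in a compact subset of its target, and *closed* if its graph is closed. It has *open lower sections* if the inverse image of each point is open.

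We use the elementary theory of spectra (Ref. [12]). The sphere spectrum is $\mathbb S$. For a spectrum $T$, the represented cohomology theory is $T^*$. On compact pairs it is the Čech theory, and so it is continuous.

Fix an odd prime $p$, and put
$$q=2p-2,\qquad\omega=p^2-p-1,\qquad\nu=p-2 .$$
Let $\widetilde H^*$ be reduced Čech cohomology with coefficients in $\mathbb F_p$. The first Steenrod power $\theta=\mathcal P^1$ raises degrees by $q$. The Adem relations give $\theta^j=j!\,\mathcal P^j$, and in particular $\theta^p=0$. Thus $\widetilde H^*(V)$ is a graded module over
$$\Lambda=\mathbb F_p[\theta]/(\theta^p).$$

**Definition 2.1** A nonempty compact space $V$ is *$p$-free* if $\widetilde H^*(V)$ is a free graded $\Lambda$-module, possibly zero.

A map with nonempty compact values has *weight* $0$ if $\widetilde H^*$ vanishes on all its values. For an odd integer $w\ge1$, it has *weight* $w$ if its values are $p$-free and there is one integer $m$ such that the reduced cohomology of every value is concentrated in the degrees
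$$m\le k\le m+(w+1)\omega .$$

A map of weight $w$ also has every larger odd weight. Freeness over subalgebras of the Steenrod algebra is a familiar condition in stable homotopy theory (Ref. [13]).

**Remark 2.1** A basis element $u$ of a free module satisfies $\mathcal P^{p-1}u\neq0$. In the cohomology of a space this forces $\deg u\ge q$. Hence a map has weight $p-2$ if its values are $p$-free and have covering dimension at most
$$q+(p-1)\omega=(p-1)(p^2-p+1).$$

**Example 2.1** Let $p=3$. The cohomology of $\mathbb{HP}^3$ is $\mathbb F_3[u]/(u^4)$ with $\deg u=4$. Since $\theta u=2u^2$ and $\theta(u^2)=u^3$, this space is $3$-free. So is every finite wedge of copies of it. A map whose values are compact, and are contractible or homotopy equivalent to such wedges, has weight $1$.

**Example 2.2** We recall some classical complexes; the facts used about stable stems are in Ref. [14]. The element $\alpha_1\in\pi_{q-1}(\mathbb S)$ has order $p$ and is detected by $\theta$. The even stems below $pq-2$ have no $p$-torsion.

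Put $W_1=\mathbb S$. For $1\le j<p$, obtain $W_{j+1}$ from $W_j$ by attaching a cell of dimension $jq$ along a class of $p$-power order that projects to $\alpha_1$ on the top cell. Such a class exists. Indeed, for $j\ge2$ the obstruction lies in $\pi_{jq-2}(W_{j-1})$, which is finite of order prime to $p$, and the group $\pi_{jq-1}(W_j)$ is finite.

The cohomology of $W_j$ is $\Lambda/(\theta^j)$, and its Euler characteristic is $j$. Localized at any prime other than $p$, it is a wedge of spheres. By the Freudenthal theorem, $\Sigma^{(p-1)q+2}W_j$ is the suspension spectrum of a compact polyhedron $V_j$. The polyhedron $V_p$ is $p$-free and is acyclic over no field. Since $(p-1)q\le2\omega$, a map whose values are compact, and are contractible or homotopy equivalent to $V_p$, has weight $1$.

## 3 Fixed-Point Result

The main theorem requires four lemmas. For $j\in\mathbb Z$, let $\theta_j=\theta$ if $j$ is even and $\theta_j=\theta^{p-1}$ if $j$ is odd. Then $\theta_{j+1}\theta_j=0$, and on a free $\Lambda$-module
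$$\ker\theta_j=\operatorname{im}\theta_{j-1}.\tag{1}$$
Let $d_j$ be the degree of $\theta_j$. Define integers $e_j$ by $e_0=0$ and $e_{j+1}=e_j+d_j-1$. They satisfy
$$e_{j+1}-e_j\ge3,\qquad e_{j+2}-e_j=2\omega,\qquad e_j\equiv-j\pmod q.\tag{2}$$
Put $H_j=\Sigma^{e_j}H\mathbb F_p$, so that $\theta_j$ is a map $H_j\to\Sigma H_{j+1}$. The first lemma uses a sparseness argument of the kind employed by Toda in Ref. [15].

**Lemma 3.1** *There are spectra $0=\Theta_{2\nu+1}\subset\Theta_{2\nu}\subset\dots\subset\Theta_0$ with $\Theta_j/\Theta_{j+1}\simeq H_j$ such that, for $0\le j<2\nu$, the connecting map $H_j\to\Sigma\Theta_{j+1}\to\Sigma H_{j+1}$ is $\theta_j$.*

*Proof* We first show that
$$[H_j,\Sigma^2H_i]=0\qquad\text{if }0\le j,\quad j+3\le i\le2\nu.\tag{3}$$
This group is the part of the Steenrod algebra in degree $e_i-e_j+2$, and that degree is at most $2\nu\omega+2<2p^3-1$.

In Milnor's basis (Ref. [16]), the reduced powers have degrees divisible by $q$, and the exterior generator $Q_t$ has degree $2p^t-1\equiv1\pmod q$. Only $Q_0,Q_1,Q_2$ can occur below degree $2p^3-1$. So in this range the algebra is concentrated in degrees congruent to $0,1,2,3$ modulo $q$. But $3\le i-j\le q-2$, and (2) shows that the residue of $e_i-e_j+2$ lies in $[4,q-1]$. This proves (3).

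By descending induction we construct cofibre sequences
$$\Theta_{j+1}\to\Theta_j\xrightarrow{\lambda_j}H_j\xrightarrow{\partial_j}\Sigma\Theta_{j+1}$$
with $(\Sigma\lambda_{j+1})\partial_j=\theta_j$. Begin with $\Theta_{2\nu}=H_{2\nu}$ and $\partial_{2\nu-1}=\theta_{2\nu-1}$. At each step, $\Theta_j$ is defined as the fibre of $\partial_j$.

For $j\le2\nu-2$, the required lift $\partial_j$ of $\theta_j$ exists if
$$(\Sigma\partial_{j+1})\theta_j:H_j\to\Sigma^2\Theta_{j+2}$$
is zero. Its composite with $\Sigma^2\lambda_{j+2}$ is $\theta_{j+1}\theta_j=0$, so it factors through $\Sigma^2\Theta_{j+3}$. That spectrum has a finite filtration with quotients $\Sigma^2H_i$, $j+3\le i\le2\nu$. By (3), the map is zero. Finally, mapping cylinders turn the maps $\Theta_{j+1}\to\Theta_j$ into inclusions. □

For $0\le a\le b\le2\nu$, put $T[a,b]=\Theta_a/\Theta_{b+1}$. Its homotopy groups are $\mathbb F_p$ in the degrees $e_a,\dots,e_b$ and zero otherwise. Lowering $a$ or $b$ gives compatible maps between these spectra. We use the chain
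$$T_0\to T_1\to\dots\to T_\nu,\qquad T_c=T[\nu-c,\,2\nu-c].\tag{4}$$
Every map in (4) is an isomorphism on $\pi_{e_\nu}\cong\mathbb F_p$.

For a map of spaces $\pi:\Gamma\to\Omega$ with mapping cylinder $\operatorname{Cyl}\pi$, write
$$T^n(\pi)=T^{n+1}(\operatorname{Cyl}\pi,\Gamma).$$
If $\Omega$ is a point and $\Gamma\ne\emptyset$, this is the reduced group $\widetilde T^n(\Gamma)$.

**Lemma 3.2** *Let $\pi:\Gamma\to\Omega$ be a continuous surjection of compact spaces, and let $T$ have only finitely many nonzero homotopy groups. Then $T^n(\pi)$ has an increasing filtration $(R_k)_{k\in\mathbb Z}$, natural in $T$, with the following properties:*

(i) *$R_k=0$ for all sufficiently small $k$, and $R_k=T^n(\pi)$ for $k\ge n$.*

(ii) *$R_k=R_{k-1}$ if $\widetilde T^k(\pi^{-1}(y))=0$ for all $y\in\Omega$.*

*Proof* This is the Leray filtration (see Ref. [17], Sects. 4 and 5). Let $\mathcal T^k$ be the presheaf that assigns $T^k(\pi^{-1}(U)\to U)$ to an open set $U\subset\Omega$. Each finite open cover $\mathcal U$ of $\Omega$ gives a Mayer–Vietoris spectral sequence
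$$E_2^{s,k}=\check H^s(\mathcal U;\mathcal T^k)\Longrightarrow T^{s+k}(\pi),$$
natural in $T$ and compatible with refinement.

The presheaves $\mathcal T^k$ vanish for $k$ below a bound that depends only on $T$. Thus the filtrations of $T^n(\pi)$ have length bounded independently of $\mathcal U$. The direct limit over $\mathcal U$ is therefore a convergent spectral sequence with $E_2^{s,k}=\check H^s(\Omega;\mathcal T^k)$.

Let $R_k$ be the part of filtration at least $n-k$. Then (i) holds, and $R_k/R_{k-1}$ is a subquotient of $\check H^{n-k}(\Omega;\mathcal T^k)$. By continuity, the stalk of $\mathcal T^k$ at $y$ is $\widetilde T^k(\pi^{-1}(y))$. On a compact space, a presheaf with zero stalks has zero Čech cohomology. This gives (ii). □

The next lemma takes the place of the Vietoris–Begle theorem. We say that $\pi$ *has fibres of weight $w$* if the map $y\mapsto\pi^{-1}(y)$ has weight $w$.

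**Lemma 3.3** *Let $\pi:\Gamma\to\Omega$ be a continuous map of compact spaces with fibres of weight $w$. If $0\le c\le\nu-w$, then $T_c^*(\pi)\to T_{c+w}^*(\pi)$ is zero.*

*Proof* Let $V$ be a fibre and let $0\le a<b\le2\nu$. The finite filtration of $T[a,b]$ gives a spectral sequence converging to $\widetilde{T[a,b]}{}^*(V)$. Its first page is the complex
$$\widetilde H^*(V)\xrightarrow{\theta_a}\widetilde H^*(V)\xrightarrow{\theta_{a+1}}\cdots\xrightarrow{\theta_{b-1}}\widetilde H^*(V),$$
with terms indexed by $j=a,\dots,b$. A class of degree $t$ in the $j$th term has total degree $t-e_j$. If $w=0$, this page vanishes, and Lemma 3.2 gives $T_c^*(\pi)=0$.

Let $w$ be odd. Put $\ell=(w+1)\omega$, and let the cohomology of all fibres lie in the degrees $[m,m+\ell]$. By (1), the second page consists only of $\ker\theta_a$ and $\operatorname{coker}\theta_{b-1}$. The first equals $\operatorname{im}\theta_{a-1}$, so it lies in the degrees $[m+d_{a-1},m+\ell]$. The second is embedded in $\widetilde H^*(V)$ by $\theta_b$, so it lies in the degrees $[m,m+\ell-d_b]$. Consequently,
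$$\widetilde{T[a,b]}{}^k(V)=0\quad\text{for }k\notin I_a\cup J_b,\tag{5}$$
where
$$I_j=[m+1-e_{j-1},\ m+\ell-e_j],\qquad J_j=I_{j+1}-1 .$$
These intervals do not depend on $V$. Since $w+1$ is even, (2) gives $e_j-e_{j-w-1}=\ell$. It follows that
$$\max J_b<\max I_a<\min I_{a-w},\qquad\max J_b<\min J_{b-w}.\tag{6}$$

Now take $a=\nu-c$ and $b=2\nu-c$, and factor the map in question as
$$T[a,b]^n(\pi)\to T[a-w,b]^n(\pi)\to T[a-w,b-w]^n(\pi).$$
Put $s=\max I_a$ and $t=\max J_b$. We apply Lemma 3.2, (5) and (6) to each of the three groups.

For the first theory, the fibres have no reduced cohomology above degree $s$, so the whole group is $R_s$. For the second, they have none in the degrees $t<k\le s$, so $R_s=R_t$. For the third, they have none in degrees $k\le t$, so $R_t=0$. Both arrows preserve the filtration, and hence their composite is zero. □

The first step of the next proof is the standard ghost-lemma argument (see Ref. [18]).

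**Lemma 3.4** *Let $\Gamma_r\to\dots\to\Gamma_1\to\Gamma_0=S^n$, $n\ge1$, be continuous maps of compact spaces with fibres of weights $w_r,\dots,w_1$. If $w_1+\dots+w_r\le\nu$, then the composite is not null-homotopic.*

*Proof* Let $\sigma_i:\Gamma_i\to\Gamma_{i-1}$ be the given maps, let $\tau_i:\Gamma_i\to S^n$ be their composites, and put $c_i=w_1+\dots+w_i$. We claim that
$$T_c^*(\tau_i)\to T_{c+c_i}^*(\tau_i)\quad\text{is zero for }0\le c\le\nu-c_i.$$
This is clear for $i=0$. For the induction step, use the exact sequence of a triple
$$T^*(\tau_{i-1})\to T^*(\tau_i)\to T^*(\sigma_i),$$
which is natural in $T$. By Lemma 3.3, the image in $T^*_{c+w_i}(\tau_i)$ of any class of $T_c^*(\tau_i)$ maps to zero in $T^*_{c+w_i}(\sigma_i)$. It therefore comes from $T^*_{c+w_i}(\tau_{i-1})$. By induction, it vanishes after $c_{i-1}$ further steps of (4). This proves the claim.

Suppose that $\tau_r$ is null-homotopic. Then the image of $T_0^{k-1}(\tau_r)\to T_0^k(S^n)$ contains $\widetilde T_0^k(S^n)=\pi_{n-k}(T_0)$ for every $k$. By the claim, $T_0\to T_{c_r}$ is zero on all homotopy groups. This is impossible, since it is an isomorphism on $\pi_{e_\nu}\cong\mathbb F_p$. □

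**Theorem 3.1** *Let $K_1,\dots,K_r$ be nonempty convex subsets of locally convex spaces, and let $K=\prod_iK_i$. Let $f_i:K\to2^{K_i}$ be compact usc maps of weights $w_i$ with respect to the same odd prime $p$. If*
$$w_1+\dots+w_r\le p-2,$$
*then $f=f_1\times\dots\times f_r$ has a fixed point.*

*Proof* Choose a compact set $L\subset K$ containing $f(K)$, and let $O$ be a convex neighborhood of zero in the product space. The Schauder projection gives a polytope $\Delta\subset K$ and a continuous map $g:L\to\Delta$ with $g(y)-y\in O$ for all $y\in L$.

Identify $\Delta$ with a subset of the open unit ball of some $\mathbb R^n$, $n\ge1$, and let $\rho$ retract the closed ball onto $\Delta$. Write the points of $S^n$ as $(u,t)\in\mathbb R^n\times\mathbb R$. Put
$$\Gamma_i=\{(u,t,y_1,\dots,y_i):(u,t)\in S^n,\ y_j\in f_j(\rho(u))\text{ for }j\le i\}.$$
These spaces are compact, and the fibres of $\Gamma_i\to\Gamma_{i-1}$ are values of $f_i$. By Lemma 3.4, the projection $\tau:\Gamma_r\to S^n$ is not null-homotopic.

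The map
$$\hat g(u,t,y)=\Big(g(y),\sqrt{1-|g(y)|^2}\Big)$$
sends $\Gamma_r$ into a hemisphere. If $\tau$ and $\hat g$ differed at every point, then $\tau$ would be homotopic to $-\hat g$, and hence to a constant. So they agree at some point $(u,t,y)$. There $u=g(y)\in\Delta$, and thus $y\in f(g(y))$.

For every $O$ we have found $x_O\in K$ and $y_O\in f(x_O)$ with $x_O-y_O\in O$. A subnet of $(y_O)$ converges to some $x\in L$, and the corresponding subnet of $(x_O)$ has the same limit. Since $f$ has closed graph, $x\in f(x)$. □

Remark 2.1 and Example 2.1 now give the results announced in the abstract and the Introduction.

**Corollary 3.1** *Let $K$ be a nonempty convex subset of a locally convex space, and let $f:K\to2^K$ be a compact usc map with nonempty compact values. Each of the following conditions implies that $f$ has a fixed point:*

(i) *For some odd prime $p$, all values are $p$-free and have dimension at most $(p-1)(p^2-p+1)$.*

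(ii) *Each value is contractible or homotopy equivalent to a finite wedge of copies of $\mathbb{HP}^3$.*

## 4 Existence Results

We return to Problem $(\mathrm P_\alpha)$. The sets $E$ and $K$ are nonempty and convex, and $A$ has nonempty values. Following Ref. [1], take an auxiliary relation $\beta$ on $2^Y$ and auxiliary maps $G,D:E\times K\times K\to2^Y$. Define
$$\begin{aligned}
N_\beta(z,\eta)&=\{x\in K:\beta(G(z,x,\eta),D(z,x,\eta))\},\\
N'(z,x)&=\{\eta\in K:x\notin N_\beta(z,\eta)\},\\
S_\beta(z,\xi)&=A(z,\xi)\cap\bigcap_{\eta\in A(z,\xi)}N_\beta(z,\eta).
\end{aligned}$$
Condition (PS) of Ref. [1] says that $x\in S_\beta(z,\xi)$ implies $\alpha(F(z,x,\eta),C(z,x,\eta))$ for all $\eta\in A(z,\xi)$. It holds automatically if $(G,D,\beta)=(F,C,\alpha)$.

The reductions to a fixed-point problem in the next two proofs are those of Ref. [1]. The new ingredient is Theorem 3.1.

**Theorem 4.1** *Let $A$ be compact and continuous with closed values, let $B$ be compact and usc, let $N_\beta$ be closed, and let (PS) hold. Suppose that, for some odd prime $p$, the maps $B$ and $S_\beta$ have weights with sum at most $p-2$. Then Problem $(\mathrm P_\alpha)$ has a solution.*

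*Proof* By Lemma 3.1 of Ref. [1], the lower semicontinuity of $A$ and the closedness of $N_\beta$ imply that the map $(z,\xi)\mapsto\bigcap_{\eta\in A(z,\xi)}N_\beta(z,\eta)$ is closed. Hence $S_\beta$ is closed and compact, and therefore usc. Theorem 3.1 gives a fixed point of $B\times S_\beta$. By (PS), it solves $(\mathrm P_\alpha)$. □

**Theorem 4.2** *Let $E$ and $K$ be compact, let $A$ have convex values, let $A$ and $N'$ have open lower sections, and let (PS) hold. Let $B$ be usc, of weight at most $p-2$ for some odd prime $p$. Suppose that the set $M$ of fixed points of $B\times A$ is closed and that $x\notin\operatorname{co}N'(z,x)$ for $(z,x)\in M$. Then Problem $(\mathrm P_\alpha)$ has a solution.*

*Proof* By (PS), it is enough to find a point of $M$ at which $A\cap N'$ is empty. Suppose that there is none. Let $\Psi$ equal $A\cap\operatorname{co}N'$ on $M$ and $A$ elsewhere. Its values are nonempty and convex. Its lower sections
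$$\Psi^{-1}(\eta)=A^{-1}(\eta)\cap\big[(\operatorname{co}N')^{-1}(\eta)\cup((E\times K)\setminus M)\big]$$
are open. A partition of unity therefore gives a continuous selection $h$ of $\Psi$.

The map $\{h\}$ has weight $0$, so $B\times\{h\}$ has a fixed point $(z,x)$ by Theorem 3.1. This point lies in $M$. Hence $x=h(z,x)\in\operatorname{co}N'(z,x)$, a contradiction. □

**Remark 4.1** These theorems cover convex, contractible and $\mathbb F_p$-acyclic values. Ref. [1] uses rational coefficients, and a rationally acyclic set need not be $p$-free. Thus neither class of values contains the other.

**Example 4.1** Let $E$ consist of the positive semidefinite quaternionic Hermitian matrices of a fixed size and of trace one. Let $\Xi(z,x)$ be a continuous family of Hermitian matrices of that size whose largest eigenvalue always has multiplicity $1$ or $4$. Let $B(z,x)$ be the set of rank-one projectors $\Pi$ that maximize $\operatorname{Re}\operatorname{tr}(\Xi(z,x)\Pi)$. Then $B$ is usc, and each value is a point or a copy of $\mathbb{HP}^3$. So $B$ has weight $1$ for $p=3$, and it can be used in both theorems without convexification.

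Acyclicity can likewise be relaxed in Debreu's theorem, for all players at once.

**Corollary 4.1** *Consider a generalized game with $r$ players, nonempty compact convex strategy sets in locally convex spaces, continuous payoffs, and continuous constraint maps with nonempty compact values. Let $p\ge r+2$ be a prime. If every best-reply set is contractible or homotopy equivalent to the nonacyclic polyhedron $V_p$, then the game has an equilibrium.*

*Proof* The best-reply maps are usc by Berge's maximum theorem, and each has weight $1$ by Example 2.2. Apply Theorem 3.1. □

## 5 Necessity of the Assumptions

Let $V$ be a nonempty compact polyhedron in the interior of $J=[-1,1]^k$, $k\ge1$. Choose a compact polyhedral neighborhood $Q\subset\operatorname{int}J$ of $V$ and a piecewise linear retraction $\rho:Q\to V$. Put $U=\operatorname{int}Q$ and
$$\Phi(y)=\begin{cases}\{\rho(y)\},&y\in U,\\ V,&y\in\mathbb R^k\setminus U.\end{cases}$$
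The graph $\Gamma$ of $\Phi$ is closed. Its projection to $\mathbb R^k$ is proper, and so induces a map of one-point compactifications
$$\gamma:\Gamma^+\to S^k .$$
Since $\Phi$ is constant outside $U$, we may also regard $\gamma$ as the map of finite complexes $\Gamma_J/(\partial J\times V)\to J/\partial J$, where $\Gamma_J$ is the graph over $J$.

Stably, $V_+\simeq\mathbb S\vee\widetilde V$, where $\widetilde V$ is the fibre of the collapse $V_+\to S^0$. It is equivalent to the suspension spectrum of $V$ with any base point.

**Lemma 5.1** *The stable map $\gamma\wedge1_{\widetilde V}$ is zero.*

*Proof* Consider the two proper maps $\Gamma\times V\to\mathbb R^k\times V$ that send $(y,a,v)$ to $(y,v)$ and to $(y,a)$. The first induces $\gamma\wedge1_{V_+}$. The map induced by the second factors through $\Gamma^+\wedge V_+\to\Gamma^+\wedge S^0$, so it vanishes on $\Gamma^+\wedge\widetilde V$. It suffices to show that the two induced maps are homotopic.

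The proper homotopy $y\mapsto y-tv$ replaces the first coordinate of both maps by $y-v$. Compose this coordinate with a self-map of $S^k$ that is homotopic to the identity and sends the complement of the open $\varepsilon$-ball about zero to the base point. Both maps are now constant outside the compact set where $|y-v|\le\varepsilon$.

For small $\varepsilon$, on this set we have $y\in U$ and $a=\rho(y)$, and the segment $[v,a]$ lies in $Q$. Taking $\rho((1-t)v+ta)$ as the second coordinate gives the required homotopy. □

Call a nonempty compact polyhedron $V'$ a *Kakutani set* if every usc self-map of a nonempty compact convex subset of a Euclidean space, all of whose values are homeomorphic to $V'$, has a fixed point.

**Lemma 5.2** *If $\gamma^{\wedge r}$ is stably zero, then the Cartesian power $V^r$ is not a Kakutani set. Moreover, there is an unsolvable finite-dimensional Problem $(\mathrm P_\alpha)$ in which all values of $B$ are homeomorphic to $V^r$, the map $S_\beta$ has nonempty convex values, and all assumptions of Theorems 4.1 and 4.2 hold except those on the weight of $B$.*

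*Proof* Choose $s$ such that $\Sigma^s\gamma^{\wedge r}$ is null-homotopic as a pointed map of spaces. Put
$$K'=J^r\times[-1,1]^s,\qquad K=K'\times[-1,1]=[-1,1]^n .$$
For $x\in K$, let $x^1,\dots,x^r$ be its components in $J$, and let $B_0(x)=\prod_i\Phi(x^i)$.

A null-homotopy is a map $g$ from $\{(v,x):v\in B_0(x)\}$ to $K'/\partial K'=S^{n-1}$. Over $\partial K$ it depends only on $x$: it is the quotient map on the face $K'\times\{-1\}$ and is constant on the other faces. This map $\partial K\to S^{n-1}$ has degree $\pm1$. After a reflection, if needed, and homotopy extension, we may assume that $g(v,x)=x/|x|$ over $\partial K$. Extend $g$ to a continuous map from $[-2,2]^{kr}\times K$ to the closed unit ball $\mathbb B\subset\mathbb R^n$.

For $0<\delta<1$, replace $\Phi(y)$ at each $y\in U$ by
$$\rho(y)+\delta\operatorname{dist}(y,J\setminus U)\,V.$$
The graph remains closed, and every value is now a homothetic copy of $V$. Let $B_\delta$ be the corresponding product. By uniform continuity, for small $\delta$ and all $v\in B_\delta(x)$,
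$$g(v,x)\ne0,\qquad\text{and}\qquad\langle g(v,x),x\rangle>0\ \text{ if }x\in\partial K.\tag{7}$$

Take $E=[-2,2]^{kr}\times\mathbb B$ and $A\equiv K$. For $z=(v,u)\in E$, put
$$B(z,x)=B_\delta(x)\times\{g(v,x)\},\qquad F=G=\{\langle u,\eta-x\rangle\},\qquad C=D=\mathbb R_+,$$
and let $\alpha=\beta$ be inclusion. The values of $S_\beta$ are nonempty faces of $K$. The map $N'$ has open graph, and $N'(z,x)$ is a convex set missing $x$. The set $M$ is closed. Thus the stated assumptions hold.

A solution would satisfy $v\in B_\delta(x)$ and $\langle g(v,x),\eta-x\rangle\ge0$ for all $\eta\in K$. If $x$ is interior, this forces $g(v,x)=0$. If $x\in\partial K$, the choice $\eta=0$ gives $\langle g(v,x),x\rangle\le0$. Both conclusions contradict (7).

Finally, let $\operatorname{pr}_K$ be the metric projection. The usc map
$$(z,x)\mapsto B(z,x)\times\{\operatorname{pr}_K(x-u)\}$$
has values homeomorphic to $V^r$. Any fixed point would be a solution, so it has none. □

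**Theorem 5.1** *Let $p$ be an odd prime.*

(i) *Let $L$ be a finite-dimensional graded $\Lambda$-module whose degrees lie in an interval of length $(p-1)\omega$. The nonempty compact polyhedra whose reduced cohomology is isomorphic to $L$ up to a shift of degrees are all Kakutani sets if and only if $L$ is free. The "only if" part holds without the restriction on degrees.*

(ii) *There is a $p$-free compact polyhedron that is not a Kakutani set.*

*In both negative cases, there is also an unsolvable problem of the kind described in Lemma 5.2.*

*Proof* For a finite spectrum $W$, multiplication by the Euler characteristic $\chi(W)$ on $\mathbb S$ factors through the smash product of $W$ with its Spanier–Whitehead dual. Therefore,
$$\gamma\wedge1_W=0\quad\Longrightarrow\quad\chi(W)\,\gamma=0.\tag{8}$$

(i) If $L$ is free, apply Theorem 3.1 to one map of weight $p-2$.

Otherwise, $L$ is a direct sum of shifts of modules $\Lambda/(\theta^j)$, and some summand has $1\le j<p$. A wedge $V$ of suspensions of the polyhedra of Example 2.2 realizes a shift of $L$. For this $V$ and this $j$, Lemma 5.1 gives $\gamma\wedge1_{W_j}=0$. By (8), $j\gamma=0$. At each prime dividing $j$, the spectrum $W_j$ becomes a wedge of spheres, so $\gamma$ vanishes after localization at that prime. Hence $\gamma$ is stably zero, and Lemma 5.2 applies with $r=1$.

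(ii) Take $V=V_p$. Lemma 5.1 and (8) give $\gamma\wedge1_{W_p}=0$ and $p\gamma=0$.

Consider the class of finite $p$-local spectra $W$ such that $\gamma^{\wedge r}\wedge1_W=0$ for some $r$. It is closed under shifts and retracts. It is also closed under extensions. Indeed, let $W'\to W\to W''$ be a cofibre sequence, and let $r'$ and $r''$ be exponents for its outer terms. Then $\gamma^{\wedge r''}\wedge1_W$ lifts to $S^{kr''}\wedge W'$, and smashing this lift with $\gamma^{\wedge r'}$ gives zero.

The class is therefore a thick subcategory. By the theorem of Hopkins and Smith (Ref. [19], Theorem 7), a thick subcategory of finite $p$-local spectra that contains a spectrum with nonzero rational homology contains the $p$-local sphere. So $\gamma^{\wedge r}$ vanishes $p$-locally for some $r$. Since it is annihilated by $p$, it is stably zero. By Lemma 5.2, $V^r$ is not a Kakutani set.

It remains to see that $V^r$ is $p$-free. The Cartan formula makes $\Lambda$ a Hopf algebra, so the tensor product of a free $\Lambda$-module with any $\Lambda$-module is free. The Künneth formula now shows that $\widetilde H^*(V^r)$ is free. □

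**Remark 5.1** Take $V=\mathbb{HP}^3$ in the construction of $\Phi$. The restriction of $\Phi$ to $J$ has weight $1$ for $p=3$, and its nonacyclic values occur over a set of full dimension. By Lemma 5.1 and the Künneth formula, the homomorphism
$$H^k(J,\partial J)\to H^k(\Gamma_J,\partial J\times V)$$
is zero with coefficients in every field. If this restriction had a selection that is a composite of usc maps with compact values acyclic over a common field, the Vietoris–Begle theorem would make the homomorphism injective over that field. Thus Theorem 3.1 covers maps that cannot be reduced to acyclic ones by taking selections and composites.
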